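\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,theorem}
\renewcommand{\thesection}{\Roman{section}}
\theorembodyfont{\itshape}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\theorembodyfont{\rmfamily}
\newtheorem{rem}{Remark}[section]
\newtheorem{assumpt}{Assumption}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\vc}[1]{\boldsymbol{#1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\qed}{\hspace*{\fill}$\Box$\par\medskip}

\begin{document}

\begin{center}
{\Large\bf Achievable Waiting Times in a FIFO Single-Server Queue\\[2pt]
with Arbitrarily Correlated Arrival Streams}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
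\end{center}

\begin{abstract}
A FIFO single-server queue is shared by $K$ streams with given rates $\lambda_k$, class-dependent service time distributions and total load $\rho<1$. We ask which waiting times can be obtained when the timing of the streams and the dependence among them are arbitrary. Arrivals are assumed to be stationary and ergodic, and service times to be independent given the arrivals. We prove an entropy inequality that links the $K$ waiting time distributions. For service times with finite third moments, it shows that the achievable targets $w_k$ for the mean waiting times are those satisfying $\sum_k\lambda_kv_k/(2w_k)\le 1-\rho$, up to additive constants that depend only on the service time distributions. Here $v_k$ is the variance of the service time, or its second moment if arrivals are restricted to Cox processes. For bounded service times and a common small violation probability, the same method gives a nonasymptotic converse to the effective bandwidth condition. This converse can fail when the violation probabilities differ. Finally, we consider the boundary of the mean region in heavy traffic, with all $v_k>0$. There the scaled waiting times are asymptotically exponential. If their limiting means are distinct, the scaled joint queue length distribution has an explicit limit concentrated on the coordinate axes.
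\end{abstract}

\section{Introduction}

In this paper, we ask how small the waiting times in a multi-class FIFO single-server queue can be made by the timing of its arrival streams. The arrival rate $\lambda_k$ and the service time distribution of each class $k$ are given. Apart from this, the arrivals may form any stationary ergodic process that does not react to the realized service times.

For a given batch Markovian arrival process, Masuyama and Takine \cite{MT}, extending \cite{Tak}, showed how to compute the joint queue length distribution. Their examples show that it depends strongly on the correlation between the streams. In one of them, the mean number of customers is $11.50$, $7.15$ or $3.22$ according as two streams are positively correlated, independent or negatively correlated. The last value is even below the value $3.3$ for Poisson arrivals with the same rates. An algorithm evaluates one arrival process at a time, however. It does not tell how far this effect can go, or what one class must pay for a short delay of another.

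With a single class, the answer is classical. Equally spaced arrivals minimize the mean waiting time \cite{Haj}. Among Cox (doubly stochastic Poisson) processes the Poisson process is best, as conjectured by Ross \cite{Ross78} and proved by Rolski \cite{Rol}. Ross's second conjecture, on the speed of modulation, was recently disproved \cite{Shm}; it also concerns i.i.d.\ service times.

Less is known when the service time distribution depends on the stream. A Markov-modulated queue has been compared with its averaged Poisson version under monotonicity conditions \cite{AFRS} and through its decay rate \cite{AO}. Upper bounds on delays for dependent streams are given in \cite{JM}. The closest optimization results come from appointment scheduling. Even spacing is asymptotically optimal for homogeneous customers \cite{AAH,ZDHW}, and piecewise even spacing for types served in prescribed blocks \cite{ZDHW}. When the order of customers is also free, constant-factor guarantees for the total cost are known under distributional assumptions \cite{KMO}. We know of no earlier description of the class waiting times that are achievable over all arrival processes.

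We give such a description. Let $W_k$ be the stationary waiting time of class $k$ and $\rho$ the total load. If service times have finite third moments, every arrival process satisfies
\begin{equation}
\sum_{k}\frac{\lambda_kv_k}{2(\E[W_k]+d_k)}\le 1-\rho .
\label{eq:intro}
\end{equation}
Here $v_k$ is the variance of the class $k$ service time, and $d_k$ is an explicit constant determined by its first three moments. Conversely, any targets $w_k>0$ with $\sum_k\lambda_kv_k/(2w_k)<1-\rho$ are met by a finite-state Markovian arrival process. For Cox arrivals, both statements hold with the second moment in place of the variance (Theorem \ref{thm:mean}). The achievable region is thus determined up to shifts that do not depend on the load, the rates or the number of classes. In particular, we obtain a multi-class counterpart of Rolski's theorem.

Two further results concern distributions. First, suppose that each class has its own deadline, to be missed with a common small probability $\ve$. For bounded service times, the additive effective bandwidth condition is then necessary as well as sufficient, up to a factor two in $\ve$ and one maximal service time in each deadline (Theorem \ref{thm:tail}). With unequal violation probabilities, necessity can fail even on the exponential scale (Theorem \ref{thm:unequal}). Second, suppose that all $v_k>0$ and that (\ref{eq:intro}) is asymptotically tight in heavy traffic, with distinct finite limits of $(1-\rho)\E[W_k]$. These means alone then determine the limiting joint queue length distribution (Theorem \ref{thm:joint}).

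The sufficiency statements follow from Kingman's bounds by letting the classes take long turns. The main contribution is the converse, which has to cover every way of interleaving the classes. To obtain it, we condition on all arrivals and follow a measure of the spread of the waiting time distribution. A random service time increases the spread, and only idle time can reduce it. For mean waiting times, the measure we use is the cumulative residual entropy, introduced by Rao et al.\ \cite{RCVW} for other purposes.

Section \ref{sec:model} describes the model, and section \ref{sec:ineq} proves the basic inequality. Section \ref{sec:region} derives the achievable regions. Section \ref{sec:joint} treats the joint queue length distribution. Examples are given in section \ref{sec:ex}, and section \ref{sec:end} concludes the paper.

\section{Model}\label{sec:model}

Let $\K=\{1,\dots,K\}$ be the set of classes. Class $k$ has arrival rate $\lambda_k>0$ and generic service time $S_k\ge0$ with mean $h_k\in(0,\infty)$. We put
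\[
\lambda=\sum_{k\in\K}\lambda_k,\qquad \rho_k=\lambda_kh_k,\qquad
\rho=\sum_{k\in\K}\rho_k,\qquad \delta=1-\rho,
\]
and assume $\delta>0$.

An \emph{arrival pattern} is a stationary ergodic sequence $\{(\kappa_n,T_n);\,n\in\mathbb{Z}\}$ with $\Pr[\kappa_0=k]=\lambda_k/\lambda$ and $\E[T_0]=1/\lambda$. Here $\kappa_n$ is the class of customer $n$, and $T_n\ge0$ is the time from its arrival to that of customer $n+1$. Batches are allowed, since $T_n$ may be zero. Let $\A$ be the $\sigma$-field generated by the whole pattern. Given $\A$, the service times $X_n$ are independent, and $X_n$ is distributed as $S_{\kappa_n}$.

The server works at unit speed in FIFO order. By \cite{Loy}, the stationary waiting times $V_n$ satisfy
\[
V_{n+1}=(V_n+X_n-T_n)^+,\qquad
V_0=\sup_{l\ge0}\sum_{i=1}^{l}(X_{-i}-T_{-i})<\infty .
\]
We write $\E_k$ for expectation given $\kappa_0=k$, and $W_k$ for a random variable distributed as $V_0$ given $\kappa_0=k$. The generic variables $S_k$ are independent of everything else. Let $\vc{N}=(N_1,\dots,N_K)$ be the time-stationary vector of the numbers of customers in the system. We use standard Palm calculus \cite{BB}; in particular, $\E[N_k]=\lambda_k\E[W_k]+\rho_k$.

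A pattern is called \emph{Markovian} if it is generated by an irreducible finite-state marked Markovian arrival process, as in \cite{MT}. It is called a \emph{Cox pattern} if there is a stationary ergodic vector $(\Xi_1,\dots,\Xi_K)$ of random measures on the time axis, given which the streams are independent Poisson processes with mean measures $\Xi_k$. Simultaneous arrivals in a Cox pattern are ordered by class index. Markov-modulated Poisson streams are both Markovian and Cox.

We treat two cases in parallel. Each constant below is used only when the moments in its definition are finite, except that $\alpha_k(\theta)=\infty$ is allowed.

\medskip\noindent
[Case A] All patterns are admissible. For $\theta>0$, we put
\[
v_k=\Var[S_k],\qquad d_k=h_k+\frac{\E[(S_k-h_k)^3]}{3v_k},\qquad
\alpha_k(\theta)=\frac{\log\E[e^{\theta S_k}]}{\theta},
\]
with $d_k=h_k$ if $v_k=0$. Since $S_k-h_k\ge-h_k$, we have $d_k\ge2h_k/3>0$.

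\medskip\noindent
[Case C] Only Cox patterns are admissible. We put
\[
v_k=\E[S_k^2],\qquad d_k=\frac{\E[S_k^3]}{3v_k},\qquad
\alpha_k(\theta)=\frac{\E[e^{\theta S_k}]-1}{\theta}.
\]

The well-known thinning property of Cox processes \cite{DVJ} reduces Case C to Case A. Let $0<p\le1$, and consider the Cox pattern directed by $(\Xi_k/p)_{k\in\K}$. Let $B_n$ be independent Bernoulli variables with mean $p$. Customer $n$ is called real if $B_n=1$; otherwise its service time is set to zero. We call the result the \emph{$p$-enlarged queue}. It has rates $\lambda_k/p$, load $\rho$ and generic service times $\widetilde S_k=BS_k$, where $B$ is an independent copy of $B_0$.

\begin{lem}\label{lem:thin}
The class $k$ waiting time in the $p$-enlarged queue is distributed as $W_k$. Let $p\tilde v_k$, $\tilde d_k$ and $p\tilde\alpha_k(\theta)$ be the Case A constants of $\widetilde S_k$. As $p\to0$, the quantities $\tilde v_k$, $\tilde d_k$ and $\tilde\alpha_k(\theta)$ converge to the Case C constants of $S_k$.
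\end{lem}

\pf The real customers form the original input, and the others bring no work. Hence $W_k$ has the law of $V_0$ in the enlarged queue given $\kappa_0=k$ and $B_0=1$. The first claim follows because $B_0$ is independent of $(\kappa_0,V_0)$. The second follows from $\E[\widetilde S_k^j]=p\E[S_k^j]$ for $j\ge1$ and $\E[e^{\theta\widetilde S_k}]=1+p(\E[e^{\theta S_k}]-1)$. \qed

\section{Inequality for the Waiting Time Distributions}\label{sec:ineq}

In this section, the pattern is arbitrary and no moments beyond the first are assumed. Let $\varphi:[0,1]\to[0,\infty)$ be a continuous concave function such that, for a constant $\beta$,
\begin{equation}
\varphi(0)=0,\qquad \varphi(u)\le\beta(1-u),\quad 0\le u\le1 .
\label{eq:phi}
\end{equation}
For a random variable $Z$ in $[0,1]$, we define
\[
J_\varphi(Z)=\varphi(\E[Z])-\E[\varphi(Z)]\ge0 .
\]
Let $F(x)=\Pr[V_0>x\mid\A]$ for $x\in\mathbb{R}$, so that $F(x)=1$ for $x<0$. In expressions such as $J_\varphi(F(x-S_k))$, the function $F$ is held fixed and the expectations are taken over $S_k$ only.

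\begin{thm}\label{thm:main}
For every arrival pattern,
\begin{equation}
\sum_{k\in\K}\lambda_k\,\E_k\left[\int_0^\infty J_\varphi(F(x-S_k))\,dx\right]\le\beta(1-\rho).
\label{eq:main}
\end{equation}
\end{thm}

\pf Suppose first that $\varphi(u)\le\beta'u$ for a finite $\beta'$. For an integrable random variable $Y$, define
\[
\Phi(Y)=\int_{-\infty}^{\infty}\varphi(\Pr[Y>x\mid\A])\,dx .
\]
Then $0\le\Phi(Y)\le\E[\beta'Y^++\beta Y^-\mid\A]$. Moreover, $\Phi(Y)$ is unchanged when an $\A$-measurable variable is added to $Y$.

We start the queue empty. That is, we put
\[
\hat V_0=0,\qquad Y_n=\hat V_n+X_n-T_n,\qquad \hat V_{n+1}=Y_n^+,\qquad
\hat F_n(x)=\Pr[\hat V_n>x\mid\A].
\]
Given $\A$, the variables $X_n$ and $\hat V_n$ are independent. Thus $\Pr[\hat V_n+X_n>x\mid\A]$ is the mean of $\hat F_n(x-S_{\kappa_n})$ over the service time. Also, $\int_{-\infty}^\infty\varphi(\hat F_n(x-s))dx=\Phi(\hat V_n)$ for every $s$. Because $T_n$ is $\A$-measurable, we obtain
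\begin{equation}
\Phi(Y_n)=\Phi(\hat V_n)+\Delta_n,\qquad
\Delta_n=\int_0^\infty J_\varphi(\hat F_n(x-S_{\kappa_n}))\,dx .
\label{eq:up}
\end{equation}
On the other hand, (\ref{eq:phi}) gives
\begin{equation}
\Phi(Y_n)-\Phi(\hat V_{n+1})=\int_{-\infty}^0\varphi(\Pr[Y_n>x\mid\A])\,dx
\le\beta\,\E[Y_n^-\mid\A].
\label{eq:down}
\end{equation}
We have $Y_n^-=\hat V_{n+1}-\hat V_n+T_n-X_n$ and $\E[T_n-X_n]=\delta/\lambda$. Combining (\ref{eq:up}) and (\ref{eq:down}) and summing over $n$ yields
\begin{equation}
\frac1m\sum_{n=0}^{m-1}\E[\Delta_n]\le\frac{\beta\delta}{\lambda}+(\beta+\beta')\frac{\E[\hat V_m]}{m}.
\label{eq:sum}
\end{equation}

The variable $\hat V_m$ is stochastically smaller than $V_0$, so $\hat V_m/m\to0$ in probability. This ratio is bounded by the uniformly integrable averages $m^{-1}\sum_{n=0}^{m-1}X_n$. Hence the last term of (\ref{eq:sum}) tends to zero.

By stationarity, $(\kappa_n,\hat F_n)$ has the law of $(\kappa_0,F^{(n)})$, where
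\[
F^{(n)}(x)=\Pr\left[\max_{0\le l\le n}\sum_{i=1}^l(X_{-i}-T_{-i})>x\ \Big|\ \A\right]\uparrow F(x).
\]
Bounded convergence inside $J_\varphi$ and Fatou's lemma show that $\lambda\liminf_n\E[\Delta_n]$ is at least the left side of (\ref{eq:main}). Thus (\ref{eq:main}) follows from (\ref{eq:sum}).

For general $\varphi$, apply this result to $\min(\varphi(u),ju)$, let $j\to\infty$, and use Fatou's lemma again. \qed

We now take $\varphi(u)=-u\log u$, which satisfies (\ref{eq:phi}) with $\beta=1$. Then $\Phi$ is the cumulative residual entropy, and $J_\varphi(Z)$ equals
\[
\Ent(Z)=\E[Z\log Z]-\E[Z]\log\E[Z].
\]
For any integrable $Z\ge0$, the variational formula for entropy \cite[Chapter 4]{BLM} states that
\begin{equation}
\Ent(Z)=\sup_{Y\ \mathrm{bounded}}\left\{\E[ZY]-\E[Z]\log\E[e^Y]\right\}.
\label{eq:dual}
\end{equation}
Put $\overline W_k(x)=\Pr[W_k>x]$ and $M_n=\E[V_n\mid\A]$. Entropies below are taken over $S_k$ only, and $\Ent(\infty+S_k)$ is read as zero.

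\begin{coro}\label{cor:ent}
Every arrival pattern satisfies
\begin{align}
\sum_{k\in\K}\lambda_k\Ent(\E[W_k]+S_k)\le
\sum_{k\in\K}\lambda_k\int_0^\infty\Ent(\overline W_k(x-S_k))\,dx&\le1-\rho,
\label{eq:ent1}\\
\sum_{k\in\K}\lambda_k\E_k[\Ent(M_0+S_k)]&\le1-\rho .
\label{eq:ent2}
\end{align}
\end{coro}

\pf By (\ref{eq:dual}), $\Ent$ is a supremum of linear functionals. Therefore $\Ent(\int Z_t\,\mu(dt))\le\int\Ent(Z_t)\,\mu(dt)$ for nonnegative $Z_t$ and a $\sigma$-finite measure $\mu$, provided that $\int\E[Z_t]\,\mu(dt)<\infty$. We apply this to the three identities
\[
\E_k[F(x-s)]=\overline W_k(x-s),\quad
\int_0^\infty\overline W_k(x-s)dx=\E[W_k]+s,\quad
\int_0^\infty F(x-s)dx=M_0+s,
\]
valid for $s\ge0$, and use Theorem \ref{thm:main}. \qed

\section{Achievable Waiting Times}\label{sec:region}

We first construct patterns in which the classes take turns. We then show that no pattern does much better, either for mean waiting times or for tail probabilities at a common level.

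\subsection{Time-sharing patterns}

\begin{lem}\label{lem:share}
Let $t_k>h_k$ satisfy $\sum_k\lambda_kt_k=1$, and let $r$ be a positive integer. Let $U_k$ be the stationary waiting time in the $E_r/GI/1$ queue with mean interarrival time $t_k$ and service time $S_k$. There are Markovian patterns with rates $\lambda_k$, indexed by $\eta>0$, such that $W_k\to U_k$ in total variation as $\eta\to0$, for every $k$. If all service times have finite second moments, then also $\E[W_k]\to\E[U_k]$. For $r=1$ these are Cox patterns with $K$ states.
\end{lem}

\pf Take $K$ independent stationary Erlang-$r$ renewal streams with mean interarrival times $t_k$. Let $\sigma(t)$ be an independent stationary chain on $\K$ that is resampled from $\pi_k=\lambda_kt_k$ at the epochs of a Poisson process of rate $\eta$. The clock of stream $k$ runs only while $\sigma(t)=k$.

The chain $\sigma$ and the $K$ Erlang phases form an irreducible finite Markov chain. Its stationary law is the product of $\pi$ and uniform laws. Class $k$ arrives at the constant rate $r/t_k$ while $\sigma=k$ and stream $k$ is in its last phase, and does not arrive otherwise. Thus its rate is $\pi_k/t_k=\lambda_k$. Also, $W_k$ is distributed as the workload at time zero given that this condition holds at time zero; see \cite[Section III]{MT}. We work under this conditioning.

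Let $R_j(u)$ be the work brought by stream $j$ in the last $u$ units of its own clock, minus $u$. Put $R_j^*=\sup_{u\ge0}R_j(u)$. The joint law of these processes does not depend on $\eta$, and $R_k^*$ is distributed as $U_k$. The workload is
\[
\sup_{t\ge0}\sum_{j\in\K}R_j(\tau_j(t)),
\]
where $\tau_j(t)$ is the time that $\sigma$ spends in $j$ during $[-t,0]$.

Let $\tau$ be the time since the last resampling. It is exponential with rate $\eta$ and independent of the streams. For $t\le\tau$ the sum above equals $R_k(t)$. For $t>\tau$ it is at most $\sup_{u\ge\tau}R_k(u)+\sum_{j\ne k}R_j^*$. Since $R_k(u)\to-\infty$, this bound is negative with probability tending to one, and in that event the workload equals $R_k^*$. This proves convergence in total variation.

The workload never exceeds $\sum_jR_j^*$, which is integrable under finite second moments. Hence the means converge as well. \qed

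\subsection{Mean waiting times}

\begin{lem}\label{lem:bern}
If $\E[S_k^3]<\infty$, then, with the constants of Case A,
\[
\Ent(w+S_k)\ge\frac{v_k}{2(w+d_k)},\qquad w\ge0 .
\]
\end{lem}

\pf Let $q(u)=(1+u)\log(1+u)-u$. The function $(1+u/3)q(u)-u^2/2$ and its derivative vanish at zero. Its second derivative is $\frac23\{\log(1+u)-u/(1+u)\}\ge0$. This gives the familiar bound $q(u)\ge u^2/(2+2u/3)$ for $u\ge-1$.

We may assume $v_k>0$. With $a=w+h_k$ and $Z=S_k-h_k$, the Cauchy--Schwarz inequality gives
\[
\Ent(a+Z)=a\E[q(Z/a)]\ge\E\left[\frac{Z^2}{2(a+Z/3)}\right]
\ge\frac{(\E[Z^2])^2}{2\E[Z^2(a+Z/3)]}=\frac{v_k}{2(w+d_k)} .
\]
\qed

\begin{thm}\label{thm:mean}
Suppose that $\E[S_k^3]<\infty$ for all $k$. The following hold in each of Cases A and C.
\begin{itemize}
\item[(a)] Every admissible pattern satisfies
\[
\sum_{k\in\K}\frac{\lambda_kv_k}{2(\E[W_k]+d_k)}\le1-\rho .
\]
\item[(b)] If $w_k>0$ and
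\[
\sum_{k\in\K}\frac{\lambda_kv_k}{2w_k}<1-\rho,
\]
then some admissible Markovian pattern has $\E[W_k]<w_k$ for all $k$.
\end{itemize}
\end{thm}

\pf In Case A, part (a) follows from (\ref{eq:ent1}) and Lemma \ref{lem:bern}. In Case C, we apply that result to the $p$-enlarged queue and let $p\to0$, using Lemma \ref{lem:thin}.

For (b), choose $t_k>h_k+v_k/(2w_k)$ with $\sum_k\lambda_kt_k=1$. In Case C we take $r=1$. The Pollaczek--Khinchine formula gives $\E[U_k]=v_k/(2(t_k-h_k))<w_k$. In Case A, Kingman's bound \cite{King62} gives
\[
\E[U_k]\le\frac{v_k+t_k^2/r}{2(t_k-h_k)},
\]
which is less than $w_k$ for large $r$. Lemma \ref{lem:share} completes the proof. \qed

\begin{coro}\label{cor:cost}
Under the assumption of Theorem \ref{thm:mean}, let $c_k>0$ and
\[
C^*=\frac{\left(\sum_k\lambda_k\sqrt{c_kv_k}\right)^2}{2(1-\rho)}+\sum_{k\in\K}c_k\rho_k .
\]
Then the infimum over all admissible patterns satisfies
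\[
C^*-\sum_{k\in\K}c_k\lambda_kd_k\ \le\ \inf\sum_{k\in\K}c_k\E[N_k]\ \le\ C^* .
\]
\end{coro}

\pf For any $y_k>0$,
\begin{equation}
\Big(\sum_k\lambda_k\sqrt{c_kv_k}\Big)^2\le\sum_kc_k\lambda_ky_k\cdot\sum_k\frac{\lambda_kv_k}{y_k}.
\label{eq:cs}
\end{equation}
Take $y_k=\E[W_k]+d_k$, which we may assume finite. The lower bound follows from part (a) and Little's law. For the upper bound, use part (b) with $w_k$ decreasing to $\sqrt{v_k/c_k}\sum_j\lambda_j\sqrt{c_jv_j}/(2\delta)$. \qed

\begin{rem}
The optimization in this proof has the form of Kleinrock's square-root capacity assignment for separate queues \cite{Kle}. The new statement is the lower bound, which covers all ways of mixing the streams in one FIFO queue.
\end{rem}

\subsection{Tail probabilities}

The quantity $\lambda_k\alpha_k(\theta)$ is the effective bandwidth \cite{Kel} of stream $k$ when its arrivals are equally spaced (Case A) or Poisson (Case C).

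\begin{thm}\label{thm:tail}
Let $0<\ve\le2/5$ and $x_k>0$. The following hold in each of Cases A and C.
\begin{itemize}
\item[(a)] Suppose that $S_k\le b_k$ almost surely for all $k$. If an admissible pattern has $\Pr[W_k>x_k]\le\ve$ for all $k$, then
\[
\sum_{k\in\K}\lambda_k\alpha_k\left(\frac{\log(1/(2\ve))}{x_k+b_k}\right)\le1 .
\]
\item[(b)] For arbitrary service times, if
\[
\sum_{k\in\K}\lambda_k\alpha_k\left(\frac{\log(1/\ve)}{x_k}\right)<1,
\]
then some admissible Markovian pattern has $\Pr[W_k>x_k]<\ve$ for all $k$.
\end{itemize}
\end{thm}

\pf By Lemma \ref{lem:thin}, it suffices to prove (a) in Case A. Put
\[
\gamma=\log(1+1/\ve),\qquad\varphi(u)=\log(1+u/\ve)-\gamma u,\qquad\beta=\gamma-\log2 .
\]
The function $\varphi$ is concave and vanishes at $0$ and $1$. Since $\ve\le2/5$, we have $-\varphi'(1)=\gamma-1/(1+\ve)\le\beta$. Hence (\ref{eq:phi}) holds. With $g(x)=\log(1+F(x)/\ve)$,
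\[
J_\varphi(F(x-S_k))=\log\E[e^{g(x-S_k)}]-\E[g(x-S_k)],
\]
where $g$ is held fixed. The function $g$ is nonincreasing and equals $\gamma$ on $(-\infty,0)$.

Fix $k$, and let $\theta_k=\log(1/(2\ve))/(x_k+b_k)$. Let $S_k'$ have density $\exp\{\theta_k(s-\alpha_k(\theta_k))\}$ with respect to the law of $S_k$. A change of measure and Jensen's inequality give
\begin{equation}
J_\varphi(F(x-S_k))\ge\E[g(x-S_k')-g(x-S_k)]-\theta_k(\E[S_k']-\alpha_k(\theta_k)).
\label{eq:tilt}
\end{equation}
The density is increasing in $s$, so we may couple the variables with $S_k\le S_k'\le b_k$. Let $L=\beta/\theta_k$. Because $\beta\ge\log(1/(2\ve))$, we have $L\ge x_k+b_k$. Therefore
\begin{align*}
\int_0^L\{g(x-S_k')-g(x-S_k)\}dx
&=\gamma(S_k'-S_k)-\int_{L-S_k'}^{L-S_k}g(y)\,dy\\
&\ge(S_k'-S_k)(\gamma-g(x_k)).
\end{align*}
By concavity of the logarithm, $\E_k[g(x_k)]\le\log(1+\overline W_k(x_k)/\ve)\le\log2$. We integrate (\ref{eq:tilt}) over $[0,L]$ and use $J_\varphi\ge0$ elsewhere. This gives
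\begin{align*}
\E_k\left[\int_0^\infty J_\varphi(F(x-S_k))dx\right]
&\ge\beta(\E[S_k']-h_k)-\beta(\E[S_k']-\alpha_k(\theta_k))\\
&=\beta(\alpha_k(\theta_k)-h_k).
\end{align*}
Theorem \ref{thm:main} now yields $\sum_k\lambda_k(\alpha_k(\theta_k)-h_k)\le1-\rho$, which is (a).

For (b), put $\theta_k=\log(1/\ve)/x_k$. Choose $t_k>\alpha_k(\theta_k)\ge h_k$ with $\sum_k\lambda_kt_k=1$. Then
\[
q_k=\E[e^{\theta_kS_k}](1+\theta_kt_k/r)^{-r}<1
\]
for $r=1$ in Case C, and for large $r$ in Case A. The maximal inequality for the exponential supermartingale of the underlying random walk \cite{King64}, started at its first step, gives $\Pr[U_k>x_k]\le q_ke^{-\theta_kx_k}<\ve$. Lemma \ref{lem:share} completes the proof. \qed

On the exponential scale, boundedness is not needed and the two conditions have the same boundary.

\begin{coro}\label{cor:ld}
Let $\theta_k>0$. Suppose that, for arbitrarily small $\ve>0$, there are admissible patterns (depending on $\ve$) with
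\[
\Pr[W_k>\theta_k^{-1}\log(1/\ve)]\le\ve,\qquad k\in\K .
\]
Then $\sum_k\lambda_k\alpha_k(\theta_k)\le1$. Conversely, such patterns exist if $\sum_k\lambda_k\alpha_k(\theta_k)<1$.
\end{coro}

\pf Replacing $S_k$ by $\min(S_k,b)$ does not increase any waiting time. Apply part (a) to the truncated service times, let $\ve\to0$, and then let $b\to\infty$. The converse is part (b). \qed

\section{Joint Queue Length Distribution}\label{sec:joint}

We now consider patterns that approach the boundary of the region in Theorem \ref{thm:mean}. We show that their waiting times must be asymptotically exponential. If the limiting means are distinct, the classes must also take long turns, and this determines the joint queue length distribution.

\begin{assumpt}\label{ass}
We are given a sequence of queues with admissible patterns, all in Case A or all in Case C. Its index is suppressed, and all limits are taken along it.
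\begin{itemize}
\item[(i)] The service time distributions are fixed, with $\E[S_k^3]<\infty$ and $v_k>0$. Further, $\lambda_k\to\lambda_k^*>0$ and $\delta\to0$.
\item[(ii)] $\delta\E[W_k]\to w_k\in(0,\infty)$ for all $k$, and $\sum_k\lambda_k^*v_k/(2w_k)=1$.
\end{itemize}
\end{assumpt}

Given (i), Theorem \ref{thm:mean} shows that every positive vector $(w_k)$ satisfying the last equation occurs as such a limit.

In the proofs we work with the $p$-enlarged queue. We take $p=\delta$ in Case C. In Case A we take $p=1$, meaning the original queue. The symbols $\kappa_n$, $T_n$, $X_n$, $V_n$, $M_n$ and $\A$ now refer to this queue. In both cases $\tilde v_k\to v_k$ and $\tilde d_k\to d_k$.

\subsection{Waiting time distributions}

\begin{lem}\label{lem:exp}
Under Assumption \ref{ass}, $\delta W_k$ converges in distribution to an exponential variable with mean $w_k$.
\end{lem}

\pf For each $k$, let $\psi_k$ be a bounded Lipschitz function on $[0,\infty)$. Put
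\[
Q_k=\min(\widetilde S_k,\delta^{-1/2})-\E[\min(\widetilde S_k,\delta^{-1/2})].
\]
Then $|Q_k|\le\delta^{-1/2}$. In both cases, $\E[Q_k^2]/p$ and $\E[Q_k\widetilde S_k]/p$ tend to $v_k$.

We apply (\ref{eq:dual}) with $Z_x=\overline W_k(x-\widetilde S_k)$ and $Y_x=\delta\psi_k(\delta x)Q_k$. Since $Q_k$ is centered and independent of $W_k$,
\begin{align*}
\int_0^\infty\E[Z_xY_x]\,dx
&=\E\left[Q_k\int_{\delta W_k}^{\delta(W_k+\widetilde S_k)}\psi_k(y)\,dy\right]\\
&=\delta\,\E[Q_k\widetilde S_k]\,\E[\psi_k(\delta W_k)]+O(p\delta^{3/2}).
\end{align*}
Also, $Y_x$ is centered and is $O(\delta^{1/2})$ uniformly in $x$. Hence $\log\E[e^{Y_x}]\le(\frac12+o(1))\E[Y_x^2]$ uniformly, and
\[
\int_0^\infty\E[Z_x]\log\E[e^{Y_x}]\,dx
\le\left(\tfrac12+o(1)\right)\delta\,\E[Q_k^2]\,
\E\left[\int_0^{\delta(W_k+\widetilde S_k)}\psi_k(y)^2dy\right].
\]
We substitute these estimates in (\ref{eq:ent1}) for the enlarged queue, whose rates are $\lambda_k/p$, and divide by $\delta$. Because $\delta\E[W_k]$ is bounded, we obtain
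\begin{equation}
\limsup\sum_{k\in\K}\lambda_k^*v_k\,
\E\left[\psi_k(\delta W_k)-\frac12\int_0^{\delta W_k}\psi_k(y)^2dy\right]\le1 .
\label{eq:test}
\end{equation}

For $\psi_j=1/w_j$, the $j$th expectation tends to $1/(2w_j)$. By Assumption \ref{ass} (ii), this choice for all $j$ gives equality in (\ref{eq:test}). Now change only $\psi_k$, to $1/w_k+te^{-uy}$, where $u>0$ and $t\in\mathbb{R}$. With $\ell=\E[e^{-u\delta W_k}]$, (\ref{eq:test}) gives
\[
\limsup\ t\left(\ell-\frac{1-\ell}{uw_k}\right)\le\frac{t^2}{4u}.
\]
Divide by $|t|$ and let $t\to0$ from both sides. The expression in parentheses must tend to zero. Thus $\ell\to1/(1+uw_k)$ for every $u>0$. \qed

\subsection{Separation of the classes}

Let $a_n=T_0+\dots+T_{n-1}$ be the arrival time of customer $n$, measured from that of customer $0$.

\begin{lem}\label{lem:sep}
Suppose that Assumption \ref{ass} holds and that $w_1,\dots,w_K$ are distinct. Fix $y>0$, and let $m=\lfloor y/(p\delta)\rfloor$. Then
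\[
\max_{0\le n\le m}\Pr[\kappa_n\ne\kappa_0]\to0,\qquad
\E|\delta a_m-yh_{\kappa_0}|\to0 .
\]
\end{lem}

\pf Put $Z_k=\delta(M_0+\tilde d_k)>0$, so that $\E_k[Z_k]\to w_k$. From (\ref{eq:ent2}) and Lemma \ref{lem:bern},
\[
\sum_{k\in\K}\frac{\lambda_k\tilde v_k}{2}\,\E_k[1/Z_k]\le1 .
\]
We use the identity
\[
\frac1z=\frac1w-\frac{z-w}{w^2}+\frac{(z-w)^2}{w^2z}.
\]
Together with Assumption \ref{ass} (ii), it shows that $\E_k[(Z_k-w_k)^2/Z_k]\to0$. The Cauchy--Schwarz inequality then gives $\E_k|Z_k-w_k|\to0$. Hence
\begin{equation}
\omega:=\E|\delta M_0-w_{\kappa_0}|\to0 .
\label{eq:conc}
\end{equation}

Next, the waiting time recursion gives
\begin{equation}
M_{n+1}-M_n=ph_{\kappa_n}-T_n+I_n,\qquad
I_n=\E[(V_n+X_n-T_n)^-\mid\A].
\label{eq:M}
\end{equation}
Since $0\le I_n\le T_n$, we have $M_{n+1}-M_n\le p\bar h$, where $\bar h=\max_kh_k$. Stationarity gives $\E[I_n]=p\delta/\lambda$.

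The $w_k$ are distinct. We can therefore fix $\zeta>0$ and a bounded nondecreasing Lipschitz function $\chi$ that equals $w_k$ on $[w_k-2\zeta,w_k+2\zeta]$ for every $k$. Put $\chi_n=\chi(\delta M_n)$. Once $\delta\bar h<\zeta$, an increase $\chi_{n+1}>\chi_n$ requires $|\delta M_n-w_{\kappa_n}|>\zeta$. This event has probability at most $\omega/\zeta$, and the increase is $O(p\delta)$. By stationarity,
\[
\E|\chi_{n+1}-\chi_n|=2\E[(\chi_{n+1}-\chi_n)^+]=O(p\delta\omega).
\]
Moreover, $\E|\chi_n-w_{\kappa_n}|=O(\omega)$. It follows that
\[
\max_{0\le n\le m}\E|w_{\kappa_n}-w_{\kappa_0}|=O(\omega),
\]
which proves the first claim. With (\ref{eq:conc}), it also gives $\delta\E|M_m-M_0|\to0$.

Finally, summing (\ref{eq:M}) yields
\[
\delta a_m=p\delta\sum_{n=0}^{m-1}h_{\kappa_n}+\delta\sum_{n=0}^{m-1}I_n-\delta(M_m-M_0).
\]
By the first claim, the first term differs from $yh_{\kappa_0}$ by $o(1)$ in mean. The second is nonnegative with mean at most $\delta y/\lambda$, and the third tends to zero in mean. \qed

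\subsection{The limiting distribution}

Let $\vc{e}_k$ be the $k$th unit vector. Under Assumption \ref{ass}, we have $\sum_k\lambda_k^*h_k=1$.

\begin{thm}\label{thm:joint}
Suppose that Assumption \ref{ass} holds and that $w_1,\dots,w_K$ are distinct. Then
\[
(1-\rho)\vc{N}\ \longrightarrow\ \frac{w_\nu}{h_\nu}\,\xi\,\vc{e}_\nu
\quad\text{in distribution},
\]
where $\Pr[\nu=k]=\lambda_k^*h_k$ and $\xi$ is an independent exponential variable with mean one.
\end{thm}

\pf Let
\[
\vc{A}(t)=\sum_{n\ge1}B_n\vc{e}_{\kappa_n}1\{a_n\le t\}
\]
count the real customers who arrive behind customer $0$ by time $t$. Fix $y>0$ and let $m=\lfloor y/(p\delta)\rfloor$. Given $\A$, the vector $\delta\sum_{n=1}^mB_n\vc{e}_{\kappa_n}$ has mean $p\delta\sum_{n=1}^m\vc{e}_{\kappa_n}$, and each of its components has variance at most $\delta y$. Since $\Pr[\kappa_0=k]$ is bounded away from zero, Lemma \ref{lem:sep} shows that, given $\kappa_0=k$,
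\[
\delta\sum_{n=1}^mB_n\vc{e}_{\kappa_n}\to y\vc{e}_k,\qquad\delta a_m\to yh_k
\quad\text{in probability}.
\]
Taking values of $y$ on either side of $t/h_k$, we obtain
\begin{equation}
\delta\vc{A}(t/\delta)\to(t/h_k)\vc{e}_k\quad\text{in probability, given }\kappa_0=k .
\label{eq:fluid}
\end{equation}
By monotonicity, the convergence is uniform on bounded intervals of $t$.

Under FIFO, the system contains the customer in service and exactly those who have arrived behind it. The same observation underlies the analysis at departures in \cite{MT}. Customer $0$ is in service at time $V_0+u$ if and only if $X_0>u$. Given $\kappa_0=k$, this event has probability $p\Pr[S_k>u]$ and is independent of $(V_0,\vc{A})$. For a bounded continuous function $f$, Campbell's formula therefore gives
\[
\E[f(\delta\vc{N})]=\delta f(\vc{0})+\sum_{k\in\K}\lambda_k\int_0^\infty\Pr[S_k>u]\,
\E_k[f(\delta\vc{e}_k+\delta\vc{A}(V_0+u))]\,du .
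\]
By Lemma \ref{lem:exp} and the locally uniform convergence in (\ref{eq:fluid}), the inner expectation tends to $\E[f(w_k\xi\vc{e}_k/h_k)]$ for each $u$. Dominated convergence completes the proof. \qed

\begin{coro}
Suppose that Assumption \ref{ass} (i) holds. Let $c_k>0$ be such that the ratios $v_k/c_k$ are distinct. If the ratio of $\sum_kc_k\E[N_k]$ to its infimum over admissible patterns tends to one, then the conclusion of Theorem \ref{thm:joint} holds with
\[
w_k=\frac12\sqrt{\frac{v_k}{c_k}}\,\sum_{j\in\K}\lambda_j^*\sqrt{c_jv_j}.
\]
\end{coro}

\pf By Corollary \ref{cor:cost}, the vectors $(\delta\E[W_k])_k$ are eventually bounded, and any limit point $(y_k)$ satisfies $2\sum_kc_k\lambda_k^*y_k=(\sum_k\lambda_k^*\sqrt{c_kv_k})^2$. Theorem \ref{thm:mean} (a) gives $y_k>0$ and $\sum_k\lambda_k^*v_k/y_k\le2$. Thus equality holds both here and in (\ref{eq:cs}) with rates $\lambda_k^*$. This forces $y_k=w_k$, so Assumption \ref{ass} (ii) holds. \qed

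\begin{rem}
The distinctness condition cannot be omitted. Independent Poisson streams satisfy Assumption \ref{ass} in Case C with all $w_k$ equal. For them, the limit of $(1-\rho)\vc{N}$ lies on the ray through $(\lambda_1^*,\dots,\lambda_K^*)$, as in the usual state space collapse \cite{Rei}.
\end{rem}

\section{Examples}\label{sec:ex}

We first return to the example quoted in the introduction. We then show that the shifts in Theorem \ref{thm:mean} and the common level $\ve$ in Theorem \ref{thm:tail} are both needed.

\subsection{The example of Masuyama and Takine}

Example 2 of \cite{MT}, with single arrivals and class-dependent service times, has $\lambda_1=0.4$, $\lambda_2=0.1$, $S_1=1$ and $S_2=4$. The three Cox patterns considered there give $\E[N_1+N_2]=11.5019$, $7.1517$ and $3.2168$. By Theorem \ref{thm:mean}, every Cox pattern satisfies
\[
\frac{1}{\E[W_1]+1/3}+\frac{4}{\E[W_2]+4/3}\le1,
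\]
and all targets with $1/w_1+4/w_2<1$ can be met. Corollary \ref{cor:cost} places the infimum of $\E[N_1+N_2]$ between $2.13$ and $2.4$.

More generally, let $S_1=1$, $S_2=h$ and $\rho_1=\rho_2$. The mean number of waiting customers can be brought arbitrarily close to $\rho^2/(2\delta)$ by Cox patterns. This is $4h/(1+h)^2$ times its value under Poisson arrivals. With several classes, Poisson arrivals can thus be worse than the best modulation by an arbitrarily large factor.

\subsection{Necessity of the shifts}

In Case C, the limits in Lemma \ref{lem:share} satisfy $\sum_k\lambda_kv_k/(2\E[U_k])=\delta$ exactly. The following pattern improves on them by a constant, even in heavy traffic.

Let $S_1=2$, $S_2=1$, $\lambda_1=\rho/4$ and $\lambda_2=\rho/2$. Let $\Xi_k$ put mass $\lambda_k$ at each point of a common, uniformly shifted integer lattice. At each epoch, class 1 is served first. The work $G$ arriving at an epoch is an integer with mean $\rho$ and variance $3\rho/2$. The workload just before an epoch follows $V'=(V+G-1)^+$. Squaring this recursion gives
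\[
\E[V]=\frac{\E[G^2]-\rho}{2\delta}=w-\frac\rho2,\qquad w=\frac{3\rho}{4\delta}.
\]
The mean additional wait for customers of the same epoch is $\rho_1/2$ for class 1 and $\rho_1+\rho_2/2$ for class 2. Hence $\E[W_1]=w-\rho/4$ and $\E[W_2]=w+\rho/4$. For fixed $d\ge0$ and $\rho\to1$,
\[
\sum_{k=1}^2\frac{\lambda_kv_k}{2(\E[W_k]+d)}
=\delta\left(1+\frac{\rho/12-d}{w}+O(w^{-2})\right).
\]
Thus Theorem \ref{thm:mean} (a) becomes false if $d_1=2/3$ and $d_2=1/3$ are replaced by a constant $d<1/12$.

\subsection{Unequal violation probabilities}

One might expect Corollary \ref{cor:ld} to remain true when class $k$ has its own level $\ve_k$. It does not.

\begin{thm}\label{thm:unequal}
In Case A, there are two classes with a common bounded service time distribution, and constants $\theta_1,\theta_2>0$, such that $\sum_k\lambda_k\alpha_k(\theta_k)>1$ and the following holds. For arbitrarily small $\ve_1$ and $\ve_2=\ve_1^2$, some pattern satisfies
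\[
\Pr[W_k>\theta_k^{-1}\log(1/\ve_k)]\le\ve_k,\qquad k=1,2 .
\]
\end{thm}

\pf Let service times equal $1$ or $3$ with equal probabilities. Let $\theta,\eta>0$ be small, with $\zeta=2\pi\eta\le1/8$. Put $f(t)=\eta\cos2\pi t$, and let $m$ be a large multiple of three. Customer $n$ arrives at time
\[
(2+\theta/2)n+\theta mf(n/m).
\]
It belongs to class 1 if $n/m\in[-1/6,1/6)$ modulo one, and to class 2 otherwise. A uniform shift of the index makes this a stationary ergodic pattern, with $\lambda=1/(2+\theta/2)$ and $\lambda_1=\lambda/3$.

Put $(s_1,\eta_1)=(1/2,\eta)$ and $(s_2,\eta_2)=(1,0)$. If customer $n$ is of class $k$ and $t=n/m$, then $f(t)-f(t-s_k)\ge\eta_k$. Define
\[
x_k=\theta m\{(1+8\zeta^2)s_k/2-\eta_k\},\qquad\ve_k=\exp(-\theta^2ms_k/2).
\]
The function $f$ has Lipschitz constant $\zeta$. Hence $V_n>x_k$ implies that $\sum_{i=1}^l(X_{n-i}-2)>\theta my$ for some $l\ge1$, where $s=l/m$ and
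\[
y=\frac{(1+8\zeta^2)s_k+s}{2}-\zeta|s-s_k|
=\frac{(1+8\zeta^2\pm2\zeta)s_k+(1\mp2\zeta)s}{2}.
\]
The product of the two coefficients in parentheses is $1+4\zeta^2\mp16\zeta^3\ge1+2\zeta^2$. Therefore $y^2\ge(1+2\zeta^2)s_ks$. We also have $y\ge s/4$.

By Hoeffding's inequality \cite{BLM}, the event for a given $l$ has probability at most
\[
\exp\left(-\frac{\theta^2my^2}{2s}\right)\le\min\left\{\ve_k^{1+2\zeta^2},\ e^{-\theta^2l/32}\right\}.
\]
We use the first bound for $l\le32m$ and the second for $l>32m$. For fixed $\theta$ and $\eta$ and all large $m$, this gives
\[
\Pr[W_k>x_k]\le32m\,\ve_k^{1+2\zeta^2}+O(e^{-\theta^2m})\le\ve_k .
\]

The ratios $\theta_k=\log(1/\ve_k)/x_k$ do not depend on $m$:
\[
\theta_1=\frac{\theta}{1+8\zeta^2-4\eta},\qquad\theta_2=\frac{\theta}{1+8\zeta^2}.
\]
Thus $(\theta_1+2\theta_2)/(3\theta)=1+4\eta/3+O(\eta^2)$, and we fix $\eta$ so that this exceeds one. Since $\alpha_k(u)=2+u^{-1}\log\cosh u=2+u/2+O(u^3)$,
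\[
\sum_{k=1}^2\lambda_k\alpha_k(\theta_k)
=\frac{2+(\theta_1+2\theta_2)/6+O(\theta^3)}{2+\theta/2}>1
\]
for small $\theta$. \qed

\section{Concluding Remarks}\label{sec:end}

For service times with finite third moments, we determined the achievable mean waiting times of a multi-class FIFO queue up to additive constants, both over all stationary ergodic arrivals and over Cox arrivals. We obtained a corresponding result for deadlines with a common violation probability. We also identified the heavy-traffic joint queue length distribution at boundary points with distinct means.

Case A already includes arbitrary batches. If batches arrive as Cox processes and have independent sizes with class-dependent distributions, the Case C results of section \ref{sec:region} apply to their first members, with each batch regarded as one customer. The necessary conditions of Case A also hold at each single-server FIFO station of a stationary ergodic feedforward network with independent service times, because the arrivals to a station do not depend on its own service times.

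We have not determined the exact region of mean waiting times at a fixed load, nor the region for unequal violation probabilities. Section \ref{sec:ex} shows that slow time sharing does not attain all of either region.

\end{document}
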